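# Optimal Approximation of Linear Operators from Noisy Functionals in an Arbitrary Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a linear operator from a $d$-dimensional normed space $F$ with a Gaussian measure into a Hilbert space. We approximate $Sf$ from $n$ functionals in the unit ball of $F^*$, observed with independent Gaussian errors of prescribed total precision. The squared error is at least that of $n$ exact observations, and at least that of arbitrarily many observations of the same total precision. For ellipsoids, including the ball studied by Plaskota, it is at most the sum of these two bounds. We determine, up to a factor $C\log^{4/3}(2n)$, how badly this can fail for other balls. The largest loss is $\min\{n/(n-d+1),n^{1/3}\}$ for $d\le n$, it is $n^{1/3}(d-n+1)^{2/3}$ for $n<d<2n$, and it is $n$ for $d\ge 2n$. There is no logarithmic gap if $n-d\ge(n\log 2n)^{2/3}$ or $d\ge2n$.

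## 1. Introduction

We study the following problem of optimal design. Let $F$ be a real finite-dimensional normed space with a nondegenerate zero mean Gaussian measure $\mu$, let $G$ be a Hilbert space, and let $S:F\to G$ be linear and nonzero. We select functionals $L_1,\dots,L_n$ from the unit ball of $F^*$ and observe

$$z_i=L_i(f)+\sigma_i\zeta_i,\qquad 1\le i\le n,$$

where the $\zeta_i$ are standard normal variables, independent of each other and of $f$. For a precision vector $\sigma\in(0,\infty)^n$, the minimal error $r(\sigma)$ is given by

$$r(\sigma)^2=\inf_{\|L_i\|\le1}\ \inf_{\phi:\mathbb R^n\to G}\mathbb E\|Sf-\phi(z)\|^2 .$$

We also allow the precisions to be chosen, subject to a budget $\tau>0$, and put

$$r_n(\tau)=\inf\Big\{r(\sigma):\sum_{i=1}^n\sigma_i^{-2}\le\tau\Big\},\qquad r_\infty(\tau)=\inf_n r_n(\tau).$$

The second quantity is the value of the usual convex relaxation of the design problem. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the correlation operator of $\mu S^{-1}$. Then $e_n=(\sum_{i>n}\lambda_i)^{1/2}$ is the minimal error of $n$ exact observations, and

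$$r_n(\tau)\ge\max\{e_n,\ r_\infty(\tau)\}.$$

Plaskota [14] found $r(\sigma)$ explicitly for the ball $\{L:\int L(f)^2\mu(df)\le1\}$. His solution shows that equal precisions make the best use of the budget. For his ball, as for every ellipsoid (see the remark after Lemma 2.1), we also have

$$r_n(\tau)^2\le e_n^2+r_\infty(\tau)^2. \tag{1.1}$$

Thus the limits on the number of observations and on their precision can be analyzed separately. We ask how far these conclusions extend to other balls. Define

$$\Lambda(n,d)=\sup\frac{r_n(\tau)^2}{e_n^2+r_\infty(\tau)^2}, \tag{1.2}$$

where the supremum is over all $F,G,S,\mu,\tau$ with $\dim F\le d$. We show that equal precisions remain optimal within an absolute constant, but that (1.1) can fail by a power of $n$. Up to logarithmic factors, $\Lambda(n,d)$ equals

$$\psi(n,d)=\begin{cases}\min\{n/(n-d+1),\ n^{1/3}\},& d\le n,\\ n^{1/3}(d-n+1)^{2/3},& n<d<2n,\\ n,& d\ge2n.\end{cases} \tag{1.3}$$

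The closest design result is due to Nikolov, Singh, and Tantipongpipat [12]. For $A$-optimal designs consisting of $n\ge d$ equally precise observations from a finite set, the largest ratio to the relaxation is exactly $n/(n-d+1)$. See also Avron and Boutsidis [1] and Dereziński, Warmuth, and Hsu [3]. We prove that this order is attained by balls, even with adjustable precisions, as long as $n-d\ge(n\log2n)^{2/3}$. At $d=n$, however, the factor $n$ improves to $Cn^{1/3}$ for every ball. The bound $n/(n-d+1)$ does not apply for $d>n$.

Our examples are built from random polytopes, introduced by Gluskin [8]. Szarek [15] combined them with estimates of small singular values to study the Banach–Mazur distance to the cube. Sparse approximation of coefficient matrices was used for that problem by Tikhomirov [17] and Friedland [4], and inverse traces by Friedland [5]. The maximal distance is now known up to logarithmic factors; see Friedland, Naor, and Youssef [6] and the survey [10, Section 7.2]. The case $d=n$ of our problem is closely related to these works, and our lower bound follows their general plan. For $d>n$ there is a second obstruction, since the observations must also cancel the part of $f$ that lies in the kernel of $S$. The two losses neither add nor multiply. Their interaction gives the middle line of (1.3).

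Section 2 contains three lemmas. In Section 3 we state the main theorem, prove the upper bounds, and construct the examples. The random matrix estimate needed for the examples is proved in Section 4.

## 2. Auxiliary Lemmas

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

For a linear operator $T:F\to G$, let

$$\nu_n(T)=\inf\Big\{\sum_{i=1}^n\|L_i\|\,\|g_i\|:\ T=\sum_{i=1}^nL_i(\cdot)g_i\Big\},\qquad \nu(T)=\inf_n\nu_n(T).$$

Here $\nu$ is the nuclear norm, and $\nu_n(T)$ is finite iff $\operatorname{rank}T\le n$. Nuclear representations of restricted length were studied by Pełczyński and Tomczak-Jaegermann [13]. Put $\|T\|_\mu^2=\int\|Tf\|^2\mu(df)$.

**Lemma 2.1.** *We have*

$$r_n(\tau)^2=\inf_T\big\{\|S-T\|_\mu^2+\nu_n(T)^2/\tau\big\}, \tag{2.1}$$

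*and the same formula holds for $r_\infty$ with $\nu$ in place of $\nu_n$. Moreover,*

$$\Lambda(n,d)=\sup\big\{\nu_n(T)^2/\nu(T)^2:\ \dim F\le d,\ 1\le\operatorname{rank}T\le n\big\}, \tag{2.2}$$

*and $r_n(\tau)^2\le e_n^2+\Lambda(n,d)\,r_\infty(\tau)^2$ whenever $\dim F\le d$.*

*Proof.* The optimal algorithm is the conditional mean, so it has the form $\phi(z)=\sum z_ig_i$. With $T=\sum L_i(\cdot)g_i$, the squared error of such an algorithm is $\|S-T\|_\mu^2+\sum\sigma_i^2\|g_i\|^2$. The infimum of the last sum over admissible $\sigma$ is $(\sum\|g_i\|)^2/\tau$. This gives (2.1) and its counterpart for $r_\infty$.

Let $\Lambda'\ge1$ be the right side of (2.2). Let $P$ be the orthogonal projection of rank at most $n$ onto the span of the leading eigenelements of the correlation operator of $\mu S^{-1}$. For every $T$,

$$\|S-PT\|_\mu^2\le e_n^2+\|S-T\|_\mu^2,\qquad \nu_n(PT)^2\le\Lambda'\nu(T)^2.$$

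Hence $r_n(\tau)^2\le e_n^2+\Lambda'r_\infty(\tau)^2$, and $\Lambda\le\Lambda'$.

Conversely, let $\operatorname{rank}S\le n$. We may take $G=S(F)$. Then $e_n=0$ and $\tau r_\infty(\tau)^2\le\nu(S)^2$. As $\tau\to\infty$, operators that attain (2.1) within $\tau^{-2}$ converge to $S$, because $\mu$ is nondegenerate. The sublevel sets of $\nu_n$ are compact, so $\liminf\tau r_n(\tau)^2\ge\nu_n(S)^2$. Thus $\Lambda\ge\Lambda'$. ∎

*Remark.* If the ball is an ellipsoid, the singular value decomposition gives $\nu_n(T)=\nu(T)$ for $\operatorname{rank}T\le n$. The proof then yields (1.1).

The next lemma takes the place of Lemma 2.2 in [14]. Since the ball is arbitrary, the rows of the mixing matrix must be bounded in $\ell_1$ rather than in $\ell_2$. The Haar system has this property.

**Lemma 2.2.** *If $\operatorname{rank}T\le n$, then $T=\sum_{i=1}^nL_i(\cdot)g_i$ with*

$$\|L_i\|\le1,\qquad\sum_{i=1}^n\|g_i\|^2\le 24\,\nu_n(T)^2/n .$$

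*Proof.* Let $0\ne T=\sum_{j=1}^nK_j(\cdot)u_j$ with $\|K_j\|\le1$. Put $v=\sum\|u_j\|$ and $\eta_j=n\|u_j\|/v$. For $\eta_j\ge2$, let $p_j$ be the largest power of two not exceeding $\eta_j$. Since $\sum\eta_j=n$, we can choose disjoint blocks in $\{1,\dots,n\}$ of these sizes.

Define an $n\times n$ matrix $W$ as follows. If $\eta_j\ge2$, column $j$ is the indicator of its block. The other columns are, in any order, the normalized mean zero Haar vectors of the blocks and the coordinate vectors outside the blocks. The columns are orthogonal, and their squared lengths satisfy $D_j\ge\max\{1,\eta_j/2\}$. Each row has $\ell_1$ norm at most

$$w=1+\sum_{q\ge1}2^{-q/2}=2+\sqrt2 .$$

Set $L_i=w^{-1}\sum_jW_{ij}K_j$ and $g_i=w\sum_jW_{ij}u_j/D_j$. These represent $T$, we have $\|L_i\|\le1$, and

$$\sum_i\|g_i\|^2=w^2\sum_j\|u_j\|^2/D_j\le2w^2v^2/n.$$

As $2w^2<24$, it suffices to take $v$ close to $\nu_n(T)$. ∎

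The last lemma bounds the effect of a symmetric change in one observation.

**Lemma 2.3.** *Let $M$ be positive definite, let $b,u$ be vectors, and put*

$$R=(M+bb^T)^{-1},\qquad R_\pm=\big(M+(b\pm u)(b\pm u)^T\big)^{-1}.$$

*If $|u^TRb|\le1/2$, then*

$$\tfrac12(\operatorname{tr}R_++\operatorname{tr}R_-)-\operatorname{tr}R\le4(u^TRu)(b^TR^2b)+8|u^TRb|\,|u^TR^2b| .$$

*Proof.* Put $\alpha=u^TRu$, $\beta=u^TRb$, and $\theta=b^TRb\le1$. Define $\alpha',\beta',\theta'$ in the same way with $R^2$ in place of $R$. The determinant formula for a rank two update gives

$$Q_\pm:=\det R/\det R_\pm=(1\pm\beta)^2+\alpha(1-\theta)\ge1/4.$$

Replace $M$ by $M+xI$ and take the logarithmic derivative at $x=0$. This gives

$$\operatorname{tr}R_\pm-\operatorname{tr}R=\frac{\mp2\beta'(1\pm\beta)-\alpha'(1-\theta)+\alpha\theta'}{Q_\pm}.$$

The second term of the numerator is nonpositive, and the third contributes at most $4\alpha\theta'$. The first contributes on average $-\beta'\big(q(1+\beta)-q(1-\beta)\big)$, where $q(v)=v/(v^2+\alpha(1-\theta))$. Since $|q'(v)|\le4$ for $v\ge1/2$, this is at most $8|\beta\beta'|$. ∎

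## 3. Main Result

We can now state the main theorem. Recall that $\psi$ is given by (1.3).

**Theorem 3.1.** *For all $n,d\ge1$,*

$$\frac{c\,\psi(n,d)}{\log^{4/3}(2n)}\le\Lambda(n,d)\le C\,\psi(n,d). \tag{3.1}$$

*For $d\le n$ the lower bound improves to*

$$\Lambda(n,d)\ge c\min\Big\{\frac n{n-d+1},\ \Big(\frac n{\log^2(2n)}\Big)^{1/3}\Big\}, \tag{3.2}$$

*and for $d\ge2n$ we have $cn\le\Lambda(n,d)\le n$.*

*Furthermore, for every ball the equal precisions $\sigma_i^2=n/\tau$ give $r(\sigma)^2\le24\,r_n(\tau)^2$.*

We comment on the examples before giving the proof. In all of them $\operatorname{rank}S\le n$, so $n$ exact observations would recover $Sf$ without error. By the proof of Lemma 2.1, the loss occurs for every nondegenerate Gaussian prior once $\tau$ is large enough. Note also the asymmetry around $d=n$. Lowering the dimension from $n$ to $n-n^{2/3}$ leaves the power of $n$ unchanged. Raising it to $n+n^a$, where $0<a\le1$, changes that power from $1/3$ to $(1+2a)/3$.

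*Proof of the Theorem.* The last assertion follows by applying Lemma 2.2 to the operators in (2.1). We estimate the right side of (2.2) in four steps. In the first two, $\dim F=d$ and $1\le\operatorname{rank}T\le n$. This suffices for the upper bounds, since $\psi$ is nondecreasing in $d$.

*Step 1.* Take $v>\nu(T)$ and a finite representation $T=\sum_aK_a(\cdot)u_a$ with $\|K_a\|=1$, $u_a\ne0$, and $\sum\|u_a\|=v$. By including small cancelling pairs of terms, we may assume that the $K_a$ span $F^*$.

If $\{g_i\}$ is an orthonormal basis of $T(F)$, then

$$\nu_n(T)\le\sum_i\|T^*g_i\|\le\sum_a\sum_i|\langle u_a,g_i\rangle|\le\sqrt n\,v.$$

Hence $\Lambda(n,d)\le n$ for all $d$.

Next we recall the volume sampling argument of [1, 3, 12]. Let $\xi=K_a$ with probability $\|u_a\|/v$, and choose coordinates in $F$ so that $\mathbb E\xi\xi^T=I$. In these coordinates, Bessel's inequality gives $\|T\|_{HS}\le v$.

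For $m\ge d$, let the rows of the $m\times d$ matrix $B_0$ be independent copies of $\xi$, and put $M=B_0^TB_0$. The Cauchy–Binet formula gives

$$\mathbb E\det M=\frac{m!}{(m-d)!},\qquad\mathbb E\operatorname{adj}M=\frac{m!}{(m-d+1)!}\,I .$$

For the second identity, note that for a unit vector $x$ the number $x^T(\operatorname{adj}M)x$ is the determinant of the compression of $M$ to $x^\perp$. Since $\operatorname{adj}M$ is nonnegative definite, some realization has $\det M>0$ and $\operatorname{tr}(TM^{-1}T^*)\le v^2/(m-d+1)$. For this realization, $A_0=TM^{-1}B_0^T$ satisfies

$$T=A_0B_0,\qquad\|A_0\|_{HS}^2\le\frac{v^2}{m-d+1},\qquad A_0=0\ \text{ on }(\operatorname{range}B_0)^\perp . \tag{3.3}$$

The rows of $B_0$ lie in the unit ball of $F^*$. If $d\le n$, we take $m=n$ and obtain

$$\nu_n(T)^2\le\frac n{n-d+1}\,\nu(T)^2. \tag{3.4}$$

*Step 2.* Let $d=n+j$ with $0\le j\le n$. We start with too many observations and combine them into $n$. Put

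$$k=\lceil n^{2/3}(j+1)^{1/3}\rceil,\qquad m=d+k,\qquad\kappa=m-n=j+k.$$

Then $j\le k$, $\kappa\le2k$, and $n\le m\le4n$. Take $A_0,B_0$ from (3.3).

Since $B_0$ is injective and $\dim\ker T\ge j$, there is an $m\times j$ matrix $V$ with orthonormal columns in $B_0(\ker T)$. (For $j=0$, omit all terms containing $V$.) The matrix $B_1=(I-VV^T)B_0$ has rank $n$. Let the columns of the $m\times\kappa$ matrix $U$ be an orthonormal basis of $(\operatorname{range}B_1)^\perp$. Then

$$A_0B_1=T,\qquad A_0U=0,\qquad U^TB_1=0.$$

By averaging, there is an $m\times\kappa$ matrix $J$, whose columns are distinct coordinate vectors, such that

$$\|A_0J\|_{HS}^2\le\frac{2\kappa}m\|A_0\|_{HS}^2,\qquad\|V^TJ\|_{HS}^2\le\frac{2\kappa j}m .$$

Write $U^TJ=OP$ with $O$ orthogonal and $P$ nonnegative definite, and set

$$\alpha=\tfrac12\sqrt{\kappa/m},\qquad H=J+\alpha UO.$$

We have $U^TH=O(P+\alpha I)$ and $J^TH=I+\alpha J^TUO$. Therefore $\|(U^TH)^{-1}\|\le1/\alpha$ and $\|(J^TH)^{-1}\|\le2$. Define

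$$A=A_0-A_0J(U^TH)^{-1}U^T,\qquad Q=I-H(J^TH)^{-1}J^T.$$

Then $AB_1=T$ and $AH=0$, so that

$$T=AQB_1,\qquad\|A\|_{HS}\le(1+2\sqrt2)\|A_0\|_{HS}\le4v/\sqrt k .$$

Because $J^TQ=0$, the $\kappa$ rows of $Q$ selected by $J$ vanish. Thus only $n$ rows $L_i$ of $QB_1$ are used in this representation.

It remains to estimate their norms. Let $\delta_i$ be the $i$th coordinate vector, and let $y_i^T$ be the $i$th row of $Y=\alpha UO(J^TH)^{-1}$. The remaining rows of $Q$ are $(\delta_i-Jy_i)^T$. Since the rows of $B_0$ lie in the unit ball,

$$\|L_i\|\le\|(I-VV^T)(\delta_i-Jy_i)\|_1\le1+\sqrt\kappa\,|y_i|+\sqrt m\,|V^T\delta_i|+\sqrt m\,|V^TJy_i|.$$

Now $\|Y\|\le2\alpha$ and $\|Y\|_{HS}\le2\alpha\sqrt\kappa$. Consequently

$$\Big(\sum_i\|L_i\|^2\Big)^{1/2}\le\sqrt m+2\alpha\kappa+\sqrt{mj}+2\alpha\sqrt{2\kappa j}\le\sqrt m\,(1+\sqrt j)+\frac{3\kappa^{3/2}}{\sqrt m}.$$

The Cauchy–Schwarz inequality gives

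$$\nu_n(T)^2\le Cv^2\Big(\frac{n(j+1)}k+\frac{k^2}n\Big)\le Cv^2\,n^{1/3}(j+1)^{2/3}.$$

Let $v\to\nu(T)$. If $d<n$, the case $j=0$, applied with $d$ in place of $n$, gives $\nu_n(T)^2\le\nu_d(T)^2\le Cn^{1/3}\nu(T)^2$. Together with Step 1, this proves all the upper bounds.

*Step 3.* We construct the examples for $d=n+j$, $0\le j\le n$. As $\Lambda\ge1$, we may assume that $n$ is large. From now on $m=5n$.

By the theorem of Kashin [9] and Garnaev and Gluskin [7], there is a subspace $E\subset\mathbb R^m$ of codimension $j$ such that

$$h|x|\le\|x\|_1\quad(x\in E),\qquad h^2=\max\Big\{1,\ \frac{cj}{\log(em/j)}\Big\}. \tag{3.5}$$

For $j=0$ we take $h=1$. Write $E=\ker\Delta$, where $\Delta$ is a $j\times m$ matrix.

Let $\Gamma$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries. The extreme singular values of a standard Gaussian $n\times p$ matrix, $p\ge n$, lie between $\sqrt p-\sqrt n-u$ and $\sqrt p+\sqrt n+u$ with probability at least $1-2e^{-u^2/2}$ [2, Theorem II.13]. Since $\dim E\ge4n$, the following holds with probability tending to one:

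$$\|\Gamma\|\le4,\qquad\Gamma Z=I\ \text{ for some }Z:\mathbb R^n\to E\text{ with }\|Z\|\le2. \tag{3.6}$$

Let $K_1,\dots,K_m\in\mathbb R^{n+j}$ be the columns of $\binom\Gamma\Delta$. They span $\mathbb R^d$ by (3.6). Define

$$F=\mathbb R^d,\qquad\|f\|=\max_a|\langle K_a,f\rangle|,\qquad G=\mathbb R^n,\qquad Sf=(f_1,\dots,f_n).$$

The unit ball of $F^*$ is $\{(\Gamma x,\Delta x):\|x\|_1\le1\}$. If $Z_a$ are the rows of $Z$, then $Sf=\sum_a\langle K_a,f\rangle Z_a$. Hence

$$\nu(S)\le\sqrt m\,\|Z\|_{HS}\le5n. \tag{3.7}$$

Take the representation $S=\sum_{i=1}^nL_i(\cdot)g_i$ from Lemma 2.2. The $g_i$ form a basis of $G$, so each $L_i$ vanishes on $\ker S$. Therefore $L_i=(\Gamma x_i,0)$ with $x_i\in E$ and $\|x_i\|_1\le1$. By (3.5), the columns of $X=h[x_1,\dots,x_n]$ have Euclidean norm at most $1$ and $\ell_1$ norm at most $h$. Moreover,

$$\frac{24\,\nu_n(S)^2}n\ge\sum_i|g_i|^2=h^2\operatorname{tr}(\Gamma XX^T\Gamma^T)^{-1}. \tag{3.8}$$

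Since $\|\Gamma X\|_{HS}^2\le16n$, the trace in (3.8) is at least $n/16$. Thus $\Lambda(n,d)\ge ch^2$. For $j=n$ this gives $\Lambda(n,2n)\ge cn$, which covers all $d\ge2n$.

Now put $s=(C_0h^2n^{-1}\log^2n)^{1/3}$, with $C_0$ from Theorem 4.1 below. If $s\le1$, that theorem lets us choose $\Gamma$ so that (3.6) holds and the trace in (3.8) is at least $c_0n/s$. Then $\Lambda(n,d)\ge ch^2/s$. If $s>1$, the same inequality follows from $\Lambda(n,d)\ge ch^2$. Since $h^2\ge c(j+1)/\log n$, we conclude that

$$\Lambda(n,d)\ge\frac{c\,n^{1/3}h^{4/3}}{\log^{2/3}n}\ge\frac{c\,n^{1/3}(j+1)^{2/3}}{\log^{4/3}n}.$$

*Step 4.* It remains to prove (3.2). Since $\Lambda\ge1$, we may assume that $n$ is large, that $n/2\le d\le n$, and that

$$s=\max\Big\{\Big(\frac{C_0\log^2d}d\Big)^{1/3},\ \frac{2(n-d)}{c_0d}\Big\}\le1.$$

Use the construction of Step 3 with $d$ in place of $n$ and with $j=0$. Choose $\Gamma$ to satisfy (3.6) and the conclusion of Theorem 4.1 for this $s$ and $h=1$. Then $S$ is the identity and $\nu(S)\le5d$.

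Lemma 2.2 gives a representation of $S$ whose functionals are the columns of a $d\times n$ matrix $B=\Gamma X$, where the columns of $X$ have $\ell_1$ norm at most $1$. Every left inverse of $B^T$ has squared Hilbert–Schmidt norm at least $\operatorname{tr}(BB^T)^{-1}$. By interlacing, deleting $n-d$ columns of $B$ increases $\operatorname{tr}(BB^T+s^2I)^{-1}$ by at most $(n-d)/s^2$. Hence

$$\frac{24\,\nu_n(S)^2}n\ge\operatorname{tr}(BB^T+s^2I)^{-1}\ge\frac{c_0d}s-\frac{n-d}{s^2}\ge\frac{c_0d}{2s}.$$

Thus $\Lambda(n,d)\ge c/s$, which implies (3.2). ∎

## 4. A Uniform Bound for the Inverse Trace

In this section we prove the estimate used in Steps 3 and 4. Let $m=5n$, and let $\Gamma$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries and columns $\gamma_1,\dots,\gamma_m$. For $s>0$ and an $m\times n$ matrix $X$, put

$$R(X)=(\Gamma XX^T\Gamma^T+s^2I)^{-1}.$$

This is the a posteriori correlation matrix when the columns of $\Gamma X$ are observed with unit noise and the prior is $N(0,s^{-2}I)$. Interlacing of singular values gives

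$$\operatorname{tr}R(X')\le\operatorname{tr}R(X)+s^{-2}\operatorname{rank}(X-X'). \tag{4.1}$$

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $h\ge1$, $0<s\le1$, and*

$$ns^3\ge C_0h^2\log^2n. \tag{4.2}$$

*Then, with probability at least $3/4$, we have $\operatorname{tr}R(X)\ge c_0n/s$ simultaneously for all $m\times n$ matrices $X$ whose columns have Euclidean norm at most $1$ and $\ell_1$ norm at most $h$.*

We use two known results.

**(A)** (Szarek [15, 16].) For $1\le l\le p/2$, the $l$th smallest singular value of a standard Gaussian $p\times p$ matrix is at most $Cl/\sqrt p$, with probability at least $1-Ce^{-cl^2}$.

**(B)** (A consequence of Laurent and Massart [11, Lemma 1].) If $M$ is a fixed nonnegative definite matrix and $u>0$, then with probability at least $1-e^{-u}$,

$$\sum_{a=1}^k\gamma_a^TM\gamma_a\le\frac{2k\operatorname{tr}M+3u\|M\|}n .$$

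For sparse $X$ the theorem will follow from (A) and a union bound. We then show that any counterexample would lead to a sparse one.

*Proof.* Put $\ell=\log n$. By taking $C_0$ large, we may assume that $n$ is as large as needed and that $s\ge n^{-1/3}$. Let $p(X)$ denote the number of nonzero entries of $X$.

*Step 1.* We prove two estimates for a fixed $X$ with $\|X\|_{HS}^2\le5n$.

By the singular value decomposition, $\Gamma X=\Gamma'DO$, where $\Gamma'$ is an $n\times n$ matrix with independent $N(0,1/n)$ entries, $O$ is orthogonal, and $D$ is diagonal with nonincreasing entries. All but the first $\lfloor n/2\rfloor$ of these entries are at most $4$.

Condition on the first $\lfloor n/2\rfloor$ columns of $\Gamma'$, and project the other columns onto their orthogonal complement. The result is a square Gaussian matrix of order $\lceil n/2\rceil$. By (A), with probability at least $1-Ce^{-cl^2}$, this complement contains an $l$-dimensional subspace on which $|X^T\Gamma^Tx|\le C(l/n)|x|$. Take $l=\lfloor cns\rfloor$ with $c$ small enough. Then $l$ eigenvalues of $R(X)$ are at least $1/(2s^2)$. Thus, for an absolute constant $c_1\in(0,1)$,

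$$\mathbb P\{\operatorname{tr}R(X)<c_1n/s\}\le e^{-c_1n^2s^2}. \tag{4.3}$$

We now fix

$$c_0=c_1/30,\qquad k=\lceil c_0ns\rceil,\qquad t=k/s^2.$$

For large $n$ we have $k\le n$ and $c_0n/s\le t\le2c_0n/s$.

Fix a set $\mathcal A$ of $k$ row indices. Let $\Pi$ be the orthogonal projection onto the span of the corresponding rows of $X$, and put $X'=X(I-\Pi)$. These rows of $X'$ vanish, so $R(X')$ is independent of $(\gamma_a)_{a\in\mathcal A}$. Also $R(X)\preceq R(X')\preceq s^{-2}I$, and $\operatorname{tr}R(X')\le\operatorname{tr}R(X)+t$ by (4.1). Hence (B) gives, with probability at least $1-e^{-u}$,

$$\sum_{a\in\mathcal A}\gamma_a^TR(X)\gamma_a\le\frac{2k}n\big(\operatorname{tr}R(X)+t\big)+\frac{3u}{ns^2}. \tag{4.4}$$

*Step 2.* We make these estimates uniform. Let $\mathcal N_p$ be the set of matrices with entries in $n^{-10}\mathbb Z$ such that $p(X)\le p$ and $\|X\|_{HS}^2\le5n$. For large $n$ it has at most $e^{13p\ell}$ elements. Put

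$$p_0=c_1n^2s^2/(26\ell).$$

Apply (4.3) on $\mathcal N_{\lfloor p_0\rfloor}$. For each integer $p\ge n$, apply (4.4) with $u=15p\ell$ to all $X\in\mathcal N_p$ and all $\mathcal A$. There are at most $2^{5n}\le e^{p\ell}$ such sets. The total probability of failure is at most

$$e^{-c_1n^2s^2/2}+\sum_{p\ge n}e^{-p\ell}.$$

Thus, with probability at least $3/4$, all these estimates hold and $\|\Gamma\|\le4$. Fix such a $\Gamma$.

If $\|X\|_{HS}^2\le5n$, rounding the entries of $X$ toward zero gives an element of $\mathcal N_{p(X)}$. By the resolvent identity, this changes $R(X)$ in operator norm by at most $Cs^{-4}n^{-17/2}\le n^{-4}$. Therefore every $X$ with $\|X\|_{HS}^2\le5n$ satisfies

$$\operatorname{tr}R(X)\ge\frac{c_1n}{2s}>5t\qquad\text{if }p(X)\le p_0, \tag{4.5}$$

and

$$\max_{\#\mathcal A=k}\sum_{a\in\mathcal A}\gamma_a^TR(X)\gamma_a\le C\Big(\frac{kt}n+\frac{p(X)\ell}{ns^2}\Big)\qquad\text{if }p(X)\ge n,\ \operatorname{tr}R(X)\le5t. \tag{4.6}$$

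The rest of the proof is deterministic.

*Step 3.* Suppose that $X_0$ satisfies the column constraints of the theorem and $\operatorname{tr}R(X_0)<c_0n/s\le t$. Replace its $k$ rows of largest $\ell_1$ norm by zero. The resulting matrix $X_1$ has $\operatorname{tr}R(X_1)\le2t$ by (4.1), and its rows have $\ell_1$ norm at most

$$h'=hn/k\ge h.$$

For any $X$, let $\chi_i$ and $\rho_a$ be the $\ell_1$ norms of its $i$th column and $a$th row. Put $\omega_i=e^{\ell(\chi_i/h-1)}$ and $\omega_a'=e^{\ell(\rho_a/h'-1)}$, and define

$$\Phi(X)=\frac{\operatorname{tr}R(X)}t+\frac{\|X\|_{HS}^2}n+\frac1{6n}\Big(\sum_i\omega_i+\sum_a\omega_a'\Big)+\frac{\log(1+p(X))}{3\ell}.$$

We have $\Phi(X_1)\le2+1+1+1=5$. The function $\Phi$ is lower semicontinuous and tends to infinity with $\|X\|_{HS}$, so it attains its minimum over all $m\times n$ matrices. From now on $X$ denotes a minimizer. Since $\Phi(X)\le5$ and $30n\le n^2$,

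$$\operatorname{tr}R(X)\le5t,\quad\|X\|_{HS}^2\le5n,\quad\sum_i\omega_i+\sum_a\omega'_a\le30n,\quad\chi_i\le3h,\quad\rho_a\le3h'. \tag{4.7}$$

By (4.5), the number $p=p(X)$ satisfies

$$p>p_0\ge n. \tag{4.8}$$

Write $R=R(X)$, $B=\Gamma X=[b_1,\dots,b_n]$, $y_a=\gamma_a^TR\gamma_a$, and $w_i=b_i^TR^2b_i$. We have $\rho_a\le3h'$ and $\sum\rho_a\le3hn=3h'k$. Hence $\sum\rho_ay_a$ is at most $3h'$ times the sum of the $k$ largest $y_a$, which is bounded in (4.6). Also

$$\sum_iw_i=\|RB\|_{HS}^2\le\operatorname{tr}R\le5t.$$

Summing over the $p$ nonzero entries of $X$, we obtain

$$\begin{aligned}
&\sum|X_{ai}|\le3hn,\\
&\sum|X_{ai}|\,y_a\le Ch\Big(t+\frac{p\ell}{ks^2}\Big),\\
&\sum|X_{ai}|\,w_i\le15ht,\\
&\sum|\gamma_a^TRb_i|\,|\gamma_a^TR^2b_i|\le\|\Gamma^TRB\|_{HS}\|\Gamma^TR^2B\|_{HS}\le\frac{80t}{s^2},\\
&\sum|X_{ai}|\Big(\frac{\omega_i}h+\frac{\omega'_a}{h'}\Big)\le90n.
\end{aligned}\tag{4.9}$$

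By averaging, there is a nonzero entry $x=X_{ai}$ at which each of the five summands is at most $5/p$ times the corresponding final bound in (4.9).

*Step 4.* Let $X_+$ and $X_-$ be obtained by replacing this entry with $2x$ and with $0$, respectively. We show that one of them has a smaller value of $\Phi$ than $X$. Put

$$\eta=\frac{h^2\ell^2}{ns^3}\le\frac1{C_0}.$$

All constants $C$ below are independent of $C_0$. From $|x|\le15hn/p$, $|\gamma_a|\le4$, $|Rb_i|\le1/s$, and (4.8), we get

$$|x\gamma_a^TRb_i|\le\frac{60hn}{ps}\le C\eta,\qquad\frac{\ell|x|}{h'}\le\frac{\ell|x|}h\le C\eta.$$

For large $C_0$ these quantities are at most $1/2$.

We estimate the change of each term of $\Phi$, averaged over $X_+$ and $X_-$. By Lemma 2.3 with $b=b_i$ and $u=x\gamma_a$, the first term increases by at most

$$\frac{x^2}t\big(4y_aw_i+8|\gamma_a^TRb_i|\,|\gamma_a^TR^2b_i|\big)\le C\Big(\frac{h^2t}{p^2}+\frac{h^2\ell}{pks^2}+\frac{h^2n^2}{s^2p^3}\Big).$$

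The second increases by $x^2/n\le Ch^2n/p^2$. Since $\cosh z-1\le z^2$ for $|z|\le1$, the third increases by at most

$$\frac{\ell^2x^2}{6nh}\Big(\frac{\omega_i}h+\frac{\omega'_a}{h'}\Big)\le\frac{C\ell^2n}{p^2}.$$

The fourth decreases by $(6\ell)^{-1}\log(1+1/p)\ge1/(12\ell p)$. The minimality of $X$ therefore implies

$$1\le C\Big(\frac{\ell h^2t}p+\frac{\ell^2h^2}{ks^2}+\frac{\ell h^2n^2}{s^2p^2}+\frac{\ell h^2n}p+\frac{\ell^3n}p\Big).$$

Insert $p\ge cn^2s^2/\ell$, $t\le n/s$, and $k\ge c_0ns$. The first, second, and fourth terms are at most $C\eta$, and the third is at most $C\eta^2$. The last is at most $C\ell^4/(ns^2)\le C\ell^4n^{-1/3}$. Hence

$$1\le C\big(\eta+\eta^2+n^{-1/3}\log^4n\big).$$

This is false for sufficiently large $C_0$, since (4.2) then also forces $n$ to be large. So no matrix $X_0$ exists, and the theorem follows. ∎

We have not determined the exact logarithmic factor in $\Lambda(n,d)$ for $n-(n\log2n)^{2/3}<d<2n$. In our lower bound the logarithms come from counting sparse matrices, from the last term of $\Phi$, and from (3.5).
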